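# Learnable Chernoff Information Is the Error Exponent of Data-Driven Association with Long Training Sequences

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the association problem, a testing sequence of $n$ samples must be attributed to one of $M$ unknown memoryless sources, each represented by a training sequence. We consider a fixed $M$, an arbitrary measurable alphabet and an arbitrary class of sources. When the ratio of training length to testing length tends to infinity, we show that the minimax exponent of the maximum error probability exists. It equals the Chernoff information that a finite quantizer learned from the training data can be guaranteed to retain. The proof shows that every association test can be replaced by a smoothed generalized likelihood (GL) test on a learned alphabet of bounded size. The replacement uses $O(n)$ additional training samples per source and, for all sources at once, loses at most $\varepsilon$ in any exponent up to a prescribed bound $A$. The constants depend only on $M$, $A$ and $\varepsilon$, and the order $n$ is necessary. With polynomially many samples and quantizer levels, the replacement needs only polynomially many calls to the original test. For two sources with a uniformly bounded log-likelihood ratio, it follows that the exponent of known sources is uniformly attainable if and only if the likelihood ratio is uniformly learnable. For the companion existence problem, we show that no such replacement is possible.

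## I. INTRODUCTION

We study the two data-driven testing problems of Liu, Liang and Cui [1]. There are $M$ unknown distributions, a training sequence of length $\bar n$ from each, and a testing sequence of length $n$. The *existence problem* asks whether the testing sequence comes from one of these distributions. The *association problem* asks which of them it comes from. Performance is measured by the maximum error probability.

For known distributions, the best association exponent is the smallest pairwise Chernoff information [2], [3]. On a fixed finite alphabet, [1] showed that the GL test, which plugs in the training frequencies, recovers this exponent as $\bar n/n\to\infty$. The reason is that the distributions can be estimated. For data such as images, speech segments or simulator outputs, estimation may be impossible at any training length that is uniform over the class of sources. Two questions then arise: what replaces the Chernoff information, and what replaces the GL test?

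A common practice is to train a classifier on single samples, bin its output, and test on the resulting histogram. It is not evident that this is optimal. The likelihood ratio of known sources is a product over the testing samples, but averaging over unknown sources destroys that form. A good test might need collisions, inner products or algebraic relations among many testing samples. We prove that, for association, linear extra training removes any advantage of such tests in the exponent.

### A. Contributions

Our main result, Theorem 1, converts an arbitrary association test into a smoothed GL test on a learned alphabet of bounded size. For fixed $M$, it preserves exponents up to any prescribed bound within any prescribed tolerance, at a cost of $O(n)$ training samples per source. Its constants depend on neither the alphabet nor the sources, so both may vary with $n$. Theorem 4 gives a computationally efficient version, with polynomially many samples and levels.

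We deduce the exact minimax exponent of every class when $\bar n/n\to\infty$ (Corollary 1). For two sources with a uniformly bounded log-likelihood ratio, we also determine when unknown sources are as good as known ones (Corollary 2). Theorem 3 shows that the reduction fails for the existence problem. We do not determine the exponent at a fixed finite ratio $\bar n/n$.

### B. Related Work

Classification with training sequences on a fixed finite alphabet was studied in [1], [4]–[6]. Large alphabets and nonparametric classes were studied in [7], [8]. Gerber, Han and Polyanskiy [9] showed that tests based on a learned classifier have optimal sample complexity, up to constant or logarithmic factors, for four particular classes. Classifier-based sequential tests are analyzed in [10]. Our results concern every class and the exact exponent.

Tests built from a single-sample classifier are widely used in simulation-based inference [11], and are compared with classifiers of whole sequences in [12]. Their usual justification assumes that the likelihood ratio has been learned, which we do not assume. For Chernoff-optimal compression of known distributions, see [13].

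For composite hypotheses, exact exponents for compact convex classes on finite alphabets are given in [14]. On infinite alphabets, the worst pair of distributions need not determine the exponent [15]. The existence of a nontrivial test is characterized without assumptions in [16].

The closest result in method is that of Marcussen, Putterman and Vadhan [17], which belongs to the line of work on hard-core sets [18]. For a fixed pair of distributions, they show that a multicalibrated partition captures the advantage of small circuits on repeated samples. The partition depends on the pair, and its complexity is polynomial in the inverse of an additive error. Applied directly to exponentially small error probabilities, this is an exponential cost. We learn the partition from $O(n)$ samples, with exponentially small failure probability.

Our proof borrows the square-root potential of Kearns and Mansour [19], the split-and-merge boosting of Mansour and McAllester [20], and the hybrid argument [21]. Forward and backward martingales were used for a related purpose in [22]. The new step extracts from the given test a single-sample feature with *constant* advantage under a Chernoff-tilted pair of distributions.

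### C. Organization

Section II formulates the problems. Section III states and proves the main results. Section IV gives two examples, and Section V concludes. Auxiliary proofs are in the appendices.

## II. PROBLEM FORMULATION

Let $\mathcal Y$ be a measurable space and fix $M\ge2$. A *library* is a tuple $\boldsymbol p=(p_1,\dots,p_M)$ of distributions on $\mathcal Y$. The training sequence $\boldsymbol t_i$ consists of $\bar n$ i.i.d. samples from $p_i$. Under hypothesis $H_i$, the testing sequence $\boldsymbol y$ consists of $n$ further i.i.d. samples from $p_i$. All sequences are independent. All procedures are jointly measurable and may be randomized.

An association test $\sigma$ maps these data to $[M]=\{1,\dots,M\}$. For a nonempty class $\mathcal L$ of libraries, define
$$P_e(\sigma;\boldsymbol p)=\max_i\Pr(\sigma\ne i\mid H_i),\qquad P_e^*(n,\bar n;\mathcal L)=\inf_\sigma\sup_{\boldsymbol p\in\mathcal L}P_e(\sigma;\boldsymbol p).$$
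A known distribution is modeled by holding its coordinate fixed throughout $\mathcal L$.

Logarithms are natural, and $D(\cdot\|\cdot)$ is the KL divergence. The Chernoff information is
$$C(p,q)=\sup_{0<\lambda<1}-\log\int (dp)^\lambda(dq)^{1-\lambda}.$$
We use the same formula for subprobability vectors.

A *quantizer* with $k$ levels is a measurable map $g:\mathcal Y\to[k]$. Its level sets, which may be empty, are its *cells*. Write $p^g$ for the law of $g(Y)$ when $Y\sim p$, and put
$$C_g(\boldsymbol p)=\min_{i\ne j}C(p_i^g,p_j^g).$$
By Hölder's inequality, refining $g$ cannot decrease this quantity.

A *learner* computes a quantizer from training data alone. Its number of samples and its number of levels are finite and do not depend on the library. The *learnable Chernoff information* of $\mathcal L$ is
$$C^*(\mathcal L)=\sup\Big\{c\ge0:\text{ some learner has }\Pr\big(C_g(\boldsymbol p)\ge c\big)\ge\tfrac12\text{ for all }\boldsymbol p\in\mathcal L\Big\}.\tag{1}$$
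This definition involves the law of only one quantized testing sample.

A *quantized GL test* first learns a quantizer $g$ with $k$ levels. It computes the cell frequencies $\hat u_i$ on a designated part of $\boldsymbol t_i$, and the cell frequencies $\nu$ of $\boldsymbol y$. For a smoothing constant $\tau>0$, it then outputs
$$\arg\min_i D(\nu\|\tilde u_i),\qquad \tilde u_i(a)=\frac{\hat u_i(a)+\tau/k}{1+\tau}.\tag{2}$$
Apart from the smoothing, this is the GL test of [1] on the alphabet $[k]$.

In the existence problem, $\boldsymbol y$ comes either from some $p_i$ or from a distribution $d$ with $\min_iC(d,p_i)\ge\alpha$. There is no training sequence from $d$. The error probability is the larger of the two types of error.

## III. MAIN RESULTS

### A. Association Problem: Reduction to a Learned Alphabet

**Theorem 1.** *Fix $M\ge2$, $A\ge1$ and $\varepsilon\in(0,1)$. There are integers $k,K,n_0$, depending only on $(M,A,\varepsilon)$, with the following property. Let $\sigma$ be any association test on any alphabet, with testing length $n\ge n_0$ and training length $\bar n\ge0$. Then there is a quantized GL test $\sigma'$ with $k$ levels, testing length $n$ and training length $\bar n+Kn$ such that, for every library $\boldsymbol p$,*
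$$P_e(\sigma';\boldsymbol p)\le e^{\varepsilon n}\big(P_e(\sigma;\boldsymbol p)+e^{-An}\big).\tag{3}$$
*Its quantizer $g$ satisfies, for every $\boldsymbol p$,*
$$\mathbb E\,e^{-nC_g(\boldsymbol p)}\le e^{\varepsilon n}\big(P_e(\sigma;\boldsymbol p)+e^{-An}\big).\tag{4}$$

*Proof.* See Section III-D. □

No class of sources appears in Theorem 1. Whatever structure $\sigma$ exploits, the single test $\sigma'$ exploits it through a histogram with $k$ bins. This lets us characterize all bounded exponent functions that are attainable uniformly over a class.

**Theorem 2.** *Let $\mathcal L$ be any class and let $E:\mathcal L\to[0,\infty)$ be bounded. The following statements are equivalent.*

*(a) For every $\varepsilon>0$ and infinitely many $n$, some test with some training length has $P_e(\sigma;\boldsymbol p)\le e^{-n(E(\boldsymbol p)-\varepsilon)}$ for all $\boldsymbol p\in\mathcal L$.*

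*(b) For every $\varepsilon>0$, some learner has $\Pr(C_g(\boldsymbol p)\ge E(\boldsymbol p)-\varepsilon)\ge\frac12$ for all $\boldsymbol p\in\mathcal L$.*

*(c) For every $\varepsilon>0$, there are finite $\beta$ and $k$ such that, for all large $n$, the bound in (a) is met by a quantized GL test with $k$ levels and training length at most $\beta n$.*

*Proof.* See Section III-D. □

**Corollary 1.** *For every class $\mathcal L$, if $\bar n/n\to\infty$, then*
$$\lim_{n\to\infty}-\frac1n\log P_e^*(n,\bar n;\mathcal L)=C^*(\mathcal L).\tag{5}$$
*No choice of training lengths gives a larger limit superior. Every exponent below $C^*(\mathcal L)$ is attained by quantized GL tests at some finite ratio $\bar n/n$.*

*Proof.* For arbitrary training lengths, any constant $c\ge0$ below the limit superior satisfies (a). It therefore satisfies (b), so $c\le C^*(\mathcal L)$. Conversely, any constant $0\le c<C^*(\mathcal L)$ satisfies (b), and hence (c). Surplus training samples can be discarded. □

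On a finite alphabet the identity map is a quantizer, and (5) is a uniform version of the conclusion of [1]. The next result identifies what that conclusion requires on general alphabets.

**Corollary 2.** *Let $M=2$. Suppose that, for some $B<\infty$, every library in $\mathcal L$ has a likelihood ratio $\rho=dp_1/dp_2$ with values in $[e^{-B},e^B]$. Then $E(\boldsymbol p)=C(p_1,p_2)$ satisfies (a)–(c) if and only if the following holds. For every $\varepsilon>0$, there is an estimator $\hat\rho$ based on a fixed finite number of training samples such that*
$$\Pr\Big(\int(\hat\rho-\rho)^2\,dp_2\le\varepsilon\Big)\ge1-\varepsilon\quad\text{for all }\boldsymbol p\in\mathcal L .$$

*Proof.* See Appendix D. □

For such classes, learning the likelihood ratio is thus necessary as well as sufficient for the exponent of known sources.

### B. Existence Problem: Failure of the Reduction

**Theorem 3.** *Let $M=1$. For all $\alpha,c>0$, there is a class of pairs $(p_1,d)$ on a countable alphabet, with $C(d,p_1)\ge\alpha$, such that:*

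*1) existence tests that use no training data attain a worst-case error exponent of at least $c$;*

*2) every test that sees $\boldsymbol y$ only through $g(y_1),\dots,g(y_n)$, where $g$ is the output of a learner, has worst-case error at least $1/2$. This holds for all $n$, $\bar n$ and $k$.*

*Proof.* See Section III-D. □

The difference lies in the available data. In association, every possible source of $\boldsymbol y$ has a training sequence. A relation among testing samples can then be probed with one testing sample and many training samples. In existence, there are no training samples from $d$ to play that role.

### C. Computation of the Quantizer

The learner behind Theorem 1 may evaluate $\sigma$ exponentially many times. More samples and levels remove this cost. We count real arithmetic, exponentials, logarithms, random draws and the copying of a sample as elementary operations.

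**Theorem 4.** *Theorem 1 remains true with $k$ and $Kn$ replaced by polynomials in $n$ that depend only on $(M,A,\varepsilon)$, and with the following addition. The test $\sigma'$ can be trained and evaluated with polynomially many calls to $\sigma$ and polynomially many elementary operations.*

*Proof.* See Section III-D. □

### D. Technical Proofs

We use two standard bounds. The first is the Hoeffding–Azuma inequality [23]: if $Z_1,\dots,Z_m$ are adapted and lie in an interval of length $w$, each tail of $\sum_s(Z_s-\mathbb E[Z_s\mid\text{past}])$ beyond $t$ has probability at most $e^{-2t^2/(mw^2)}$. The second is that a binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

Given $A\ge1$ and $\varepsilon\in(0,1)$, put
$$\delta=(\varepsilon e^{-A}/4)^{4A/\varepsilon}\le\varepsilon .$$
The following lemmas are proved in Appendices A–C.

**Lemma 1.** *If $u,v,u',v'$ are subprobability vectors on a finite set, with $\|u-u'\|_1\le\delta$ and $\|v-v'\|_1\le\delta$, then*
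$$C(u',v')\ge\min\{C(u,v),A\}-\varepsilon .$$

**Lemma 2.** *Let $\mathcal G$ be a list of $L$ quantizers with $k$ levels, where $2LMk\le e^{An}$, and let $\tau=\delta/2$. From $\lceil(k/\tau)^2An\rceil$ fresh samples per source, select the $g\in\mathcal G$ maximizing $\min_{i\ne j}C(\tilde u_i,\tilde u_j)$, and apply (2). The maximum error probability is at most*
$$e^{-An}+M\exp\Big(-n\Big[\min\big\{A,\max_{g\in\mathcal G}C_g(\boldsymbol p)\big\}-2\varepsilon\Big]\Big).$$

For two distributions $p,q$, define the potential
$$\Phi(g)=\sum_a\sqrt{p^g(a)q^g(a)}\in[0,1].$$
For a feature $\varphi:\mathcal Y\to\{0,1\}$, write $p(\varphi\mid a)$ for its mean under $p$ conditioned on cell $a$.

**Lemma 3.** *Let $g$ have $k\ge20/(\zeta\gamma^2)$ levels, where $\zeta,\gamma>0$. Suppose that a cell $a$ and a feature $\varphi$ satisfy*
$$\min\{p^g(a),q^g(a)\}\ge\zeta/k,\qquad p(\varphi\mid a)-q(\varphi\mid a)\ge\gamma .\tag{6}$$
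*Split cell $a$ according to $\varphi$. Then some two of the resulting $k+1$ cells can be merged to give a quantizer $g'$ with $\Phi(g')\le\Phi(g)-3/k^2$.*

The central step is the following.

**Proposition 1.** *Fix $A\ge1$ and $\varepsilon\in(0,1)$. There are $k,K,n_0$, depending only on $(A,\varepsilon)$, such that for $n\ge n_0$ some learner has the following property. It has $k$ levels, takes $Kn$ samples from each of two sources $p,q$, and makes membership queries to a measurable set $\Gamma\subset\mathcal Y^n$. Whenever $E\in[0,A]$ and*
$$p^n(\Gamma^c)\le e^{-nE},\qquad q^n(\Gamma)\le e^{-nE},\tag{7}$$
*its output satisfies $C(p^g,q^g)\ge E-9\varepsilon$ with probability at least $1-e^{-An}$. The learner is not given $E$.*

*A second version has the same guarantee with polynomially many levels and samples. It constructs and evaluates $g$ with polynomially many queries and elementary operations.*

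*Proof.* Throughout, $n$ is large in terms of $(A,\varepsilon)$ only.

**Step 1: The learner.** Let $\zeta=\delta/3$.

In version I, choose $\eta\in(0,1/2)$ so small that $m=n+\lceil\eta n\rceil$ satisfies
$$\binom mn e^{(m-n)A}\le e^{\varepsilon n}\tag{8}$$
for all large $n$, and set $\gamma=\eta/4$. In version II, set $m=n$ and $\gamma=1/(4n)$. In both versions, put
$$k=\Big\lceil\frac{20}{\zeta\gamma^2}\Big\rceil,\qquad\Lambda=\log\frac k\zeta,\qquad\xi=\frac1{4k^4}.$$
Then $m\le2n$, $\Lambda^2=o(n)$ and $\xi\le\varepsilon\zeta/k$.

For a finite sequence $x$, let $I(x)$ be the greatest length of a subsequence of $x$ all of whose length-$n$ subsequences belong to $\Gamma$. Subsequences need not be contiguous, and those shorter than $n$ qualify vacuously. The qualifying property is preserved by deletions. Hence *inserting one symbol into $x$ increases $I(x)$ by either $0$ or $1$*.

The learner starts from a constant quantizer $g_0$ and performs $k^2$ rounds. At the start of a round it holds a quantizer $g$ and estimates $(\hat u,\hat v)$ of $(u,v)=(p^g,q^g)$. Call the estimates *accurate* if both $\ell_1$ errors are at most $\xi$. They are exact for $g_0$. A round has three parts.

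*1) Tilting.* Let $H=\{a:\min(\hat u(a),\hat v(a))\ge2\zeta/k\}$. If $H$ is empty, skip the round. Otherwise let $r_\lambda$ be the distribution on $H$ proportional to $\hat u^\lambda\hat v^{1-\lambda}$. Let $r$ be the $r_\lambda$ that minimizes
$$\max\{D(r_\lambda\|\hat u),D(r_\lambda\|\hat v)\}$$
over $\lambda\in\{0,1/n,\dots,1\}$.

*2) Trials.* Perform $R$ independent trials, with $R$ specified below. In each trial, draw $a_1,\dots,a_m$ i.i.d. from $r$, and draw a fresh batch of $\lceil16Akn/\zeta\rceil$ samples from each source. Let $X_s$ be the first unused sample of the $p$-batch in cell $a_s$. Define $X'_s$ likewise from the $q$-batch. Discard the trial if a batch runs out.

Write
$$W_s(y)=(X'_1,\dots,X'_{s-1},y,X_{s+1},\dots,X_m),$$
and let $W_s^-$ be this sequence with $y$ deleted. The trial produces the pairs $(a_s,\varphi_s)$, $s\le m$, where
$$\varphi_s(y)=\begin{cases}I(W_s(y))-I(W_s^-)&\text{in version I},\\ \mathbf 1\{W_s(y)\in\Gamma\}&\text{in version II}.\end{cases}$$
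These features take values in $\{0,1\}$. They are measurable because each is determined by finitely many membership queries.

*3) Selection.* The candidates are $g$ and all quantizers obtained from $g$ by splitting along one of these pairs and then merging two cells. Estimate their cell probabilities from $\lceil(k/\xi)^2An\rceil$ fresh samples per source. Keep the candidate with the smallest estimated $\Phi$, together with its estimates.

At the end, output the quantizer among $g_0,\dots,g_{k^2}$ with the largest $C(\hat u,\hat v)$.

Call $g$ *deficient* if $C(u,v)<E-7\varepsilon$. In Steps 2–4, we condition on the past and consider a round that starts with a deficient $g$ and accurate estimates. We treat the batches as infinite there, and account for shortages in Step 5.

**Step 2: A change of measure.** For $a\in H$, accuracy gives
$$u(a),v(a)\ge\zeta/k,\qquad\hat u(a)\le e^\varepsilon u(a),\qquad\hat v(a)\le e^\varepsilon v(a).\tag{9}$$
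Obtain $u',v'$ from $\hat u,\hat v$ by setting the entries below $2\zeta/k$ to zero. Their $\ell_1$ distances from $u,v$ are at most $2\zeta+\xi\le\delta$. Lemma 1, with the two pairs interchanged, gives
$$\min\{C(u',v'),A\}<E-6\varepsilon .$$
Since $E\le A$, we have $C(u',v')<E-6\varepsilon$. In particular, $H$ is nonempty.

Let $\psi(\lambda)=\log\sum_{a\in H}\hat u(a)^\lambda\hat v(a)^{1-\lambda}$. Then $C(u',v')=-\min_{[0,1]}\psi$, and
$$D(r_\lambda\|\hat u)=-\psi(\lambda)-(1-\lambda)\psi'(\lambda),\qquad D(r_\lambda\|\hat v)=-\psi(\lambda)+\lambda\psi'(\lambda).$$
At a minimizer of $\psi$ on $[0,1]$, we have $(1-\lambda)\psi'\ge0$ and $\lambda\psi'\le0$, including at an endpoint. Both divergences are therefore at most $C(u',v')$ there. Their derivatives in $\lambda$ are bounded in absolute value by
$$\psi''(\lambda)=\operatorname{Var}_{r_\lambda}\log(\hat u/\hat v)\le\Lambda^2 .$$
Restricting to the grid costs at most $\Lambda^2/n\le\varepsilon$. Thus
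$$\max\{D(r\|\hat u),D(r\|\hat v)\}\le E-5\varepsilon .$$

Define
$$P=\sum_{a\in H}r(a)\,p(\cdot\mid a),\qquad Q=\sum_{a\in H}r(a)\,q(\cdot\mid a).$$
In a trial, $X=(X_1,\dots,X_m)$ has law $P^m$, and $X'$ has law $Q^m$.

By (9), $dP/dp\le e^\varepsilon r(a)/\hat u(a)$ on cell $a\in H$. Under $r$, the variable $\log(r/\hat u)$ has mean at most $E-5\varepsilon$ and lies in an interval of length $2\Lambda$. Hoeffding's inequality shows that $dP^m/dp^m$ exceeds $e^{m(E-3\varepsilon)}$ with $P^m$-probability at most
$$b_n=e^{-n\varepsilon^2/(2\Lambda^2)} .$$
The same argument applies to $Q$. For every measurable $G\subset\mathcal Y^m$, we obtain
$$P^m(G)\le e^{m(E-3\varepsilon)}p^m(G)+b_n,\qquad Q^m(G)\le e^{m(E-3\varepsilon)}q^m(G)+b_n.\tag{10}$$

**Step 3: A feature with constant advantage (version I).** Put
$$\Delta_s=p(\varphi_s\mid a_s)-q(\varphi_s\mid a_s).$$
By (7), (8), (10) and a union bound, the probability that some length-$n$ subsequence of $X$ lies outside $\Gamma$ is at most
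$$e^{m(E-3\varepsilon)}\binom mn e^{-nE}+b_n\le e^{-2\varepsilon n}+b_n .$$
The same bound holds for the probability that some length-$n$ subsequence of $X'$ lies in $\Gamma$. Outside these two events, $I(X)=m$ and $I(X')=n-1$. Telescoping then gives
$$\sum_{s=1}^m\big[\varphi_s(X_s)-\varphi_s(X'_s)\big]=I(X)-I(X')>\eta n\ge\frac{\eta m}2.\tag{11}$$

Given $a_1,\dots,a_m$, all the samples $X_s,X'_s$ are independent. Moreover, $\varphi_s$ depends only on $X'_1,\dots,X'_{s-1}$ and $X_{s+1},\dots,X_m$. This yields two martingales.

- Given the cells and $X'$, the variables $\varphi_s(X_s)-p(\varphi_s\mid a_s)$ are martingale differences in the order $s=m,\dots,1$.
- Given the cells and $X$, the variables $q(\varphi_s\mid a_s)-\varphi_s(X'_s)$ are martingale differences in the order $s=1,\dots,m$.

Each of the two sums exceeds $\eta m/8$ with probability at most $e^{-\eta^2m/32}$. Subtracting them from (11) gives $\sum_s\Delta_s\ge\eta m/4$, except with total probability at most
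$$2e^{-2\varepsilon n}+2b_n+2e^{-\eta^2m/32}\le e^{-c_0n}.$$
Here $c_0>0$ depends only on $(A,\varepsilon)$, because $\Lambda$ is constant in version I.

On this event some $\Delta_s\ge\gamma$, so by (9) the trial produces a pair satisfying (6). With $R=\lceil2A/c_0\rceil$, all trials fail with probability at most $e^{-2An}$.

**Step 4: A feature with inverse-linear advantage (version II).** Here $m=n$. Conditioning and telescoping as above, and then using (7) and (10), we get
$$\mathbb E\sum_s\Delta_s=P^n(\Gamma)-Q^n(\Gamma)\ge1-2e^{-3\varepsilon n}-2b_n\ge\tfrac12 .$$
The average of the $\Delta_s$ is at most $1$ and has mean at least $1/(2n)$. It is therefore at least $\gamma=1/(4n)$ with probability at least $1/(4n)$. With $R=\lceil8An^2\rceil$, all trials fail to produce a pair satisfying (6) with probability at most $e^{-2An}$.

**Step 5: Conclusion.** While the estimates are accurate, every cell of $H$ has expected count at least $16An\ge2m$ in each batch. A trial therefore runs out of samples with probability at most $2ke^{-2An}$. In the selection step, each cell frequency errs by more than $\xi/k$ with probability at most $2e^{-2An}$.

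The numbers of rounds, trials, candidates and cells are at most polynomial in $n$. So, with probability at least $1-e^{-An}$, all estimates are accurate, and every round that starts with a deficient quantizer produces a pair satisfying (6). We work on this event.

By (12) in Appendix A with $\lambda=1/2$, every estimated potential is within $2\sqrt\xi=1/k^2$ of its true value. Lemma 3 then shows that each round starting with a deficient quantizer lowers $\Phi$ by at least $1/k^2$. If $g_0,\dots,g_{k^2-1}$ are all deficient, then $\Phi(g_{k^2})=0$, and $g_{k^2}$ has infinite Chernoff information. Hence some $g_t$ is not deficient. Two applications of Lemma 1 show that the output satisfies $C(p^g,q^g)\ge E-9\varepsilon$.

In version I, $k$, $\xi$ and $R$ are constants, so the total number of samples is $O(n)$. In version II, $k=O(n^2)$ and all counts are polynomial. There, each quantizer is a composition of at most $k^2$ split-and-merge steps, and each step needs at most one membership query. All the computations are therefore polynomial. □

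*Proof of Theorems 1 and 4.* Condition on the original $\bar n$ training samples per source and on the randomness of $\sigma$. The test becomes a fixed map $T:\mathcal Y^n\to[M]$. Put $\pi=\max_ip_i^n(T\ne i)$. The training data have the same law under every hypothesis, so
$$\mathbb E\pi\le MP_e(\sigma;\boldsymbol p).$$

For each $i<j$, run the learner of Proposition 1 on additional samples from $p_i$ and $p_j$, with $\Gamma=\{T=i\}$ and tolerance $\varepsilon_1=\varepsilon/12$. Condition (7) holds with $E=\min\{A,-n^{-1}\log\pi\}$.

Let $g$ be the common refinement of the resulting $\binom M2$ quantizers. Its number of levels is constant in version I and polynomial in version II. Except with probability $M^2e^{-An}$, we have $C_g(\boldsymbol p)\ge E-9\varepsilon_1$. Therefore
$$\mathbb E\,e^{-nC_g(\boldsymbol p)}\le e^{9\varepsilon_1n}\big(MP_e(\sigma;\boldsymbol p)+e^{-An}\big)+M^2e^{-An}.$$
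Apply Lemma 2 to the list $\{g\}$ with tolerance $\varepsilon_1$. The resulting test satisfies
$$P_e(\sigma';\boldsymbol p)\le e^{-An}+Me^{2\varepsilon_1n}\big(\mathbb E\,e^{-nC_g(\boldsymbol p)}+e^{-An}\big).$$
For large $n$, the remaining factor $e^{\varepsilon_1n}$ absorbs the constants, which gives (3) and (4). Version I proves Theorem 1, and version II proves Theorem 4. □

*Proof of Theorem 2.* Take $A=\max\{1,\sup E\}$ and $\varepsilon\in(0,1)$. Clearly (c) implies (a).

Assume (a), and choose a large $n$ at which its bound holds. By (4),
$$\mathbb E\,e^{-nC_g(\boldsymbol p)}\le2e^{-n(E(\boldsymbol p)-2\varepsilon)}\quad\text{for all }\boldsymbol p\in\mathcal L .$$
Markov's inequality gives $\Pr(C_g(\boldsymbol p)<E(\boldsymbol p)-3\varepsilon)\le2e^{-\varepsilon n}\le\frac12$. This proves (b).

Assume (b), and run its learner on $L=\lceil2An\rceil$ disjoint batches. Except with probability $2^{-L}\le e^{-An}$, some output has $C_g(\boldsymbol p)\ge E(\boldsymbol p)-\varepsilon$. Lemma 2, applied to the list of outputs, gives
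$$P_e\le2e^{-An}+Me^{-n(E(\boldsymbol p)-3\varepsilon)}\le e^{-n(E(\boldsymbol p)-4\varepsilon)}$$
for large $n$. The learner does not depend on $n$, so the total training length is $O(n)$. This proves (c). □

*Proof of Theorem 3.* Let $\mathcal Y$ be the disjoint union of the cubes $\{\pm1\}^\ell$, $\ell\ge\ell_0$. For each $\ell$, let $p_1$ be uniform on that cube and put $b=\ell^{-1/6}$. For $z\in\{\pm1\}^\ell$, let $d_z$ be the product distribution on the cube with mean $bz$. The class consists of all these pairs $(p_1,d_z)$. Taking $\lambda=1/2$ gives $C(d_z,p_1)\ge\ell b^2/8$, which is at least $\alpha$ when $\ell_0$ is large.

The inner product of two testing samples is a sum of $\ell$ independent signs. Its mean is $0$ under $p_1$ and $\ell b^2$ under $d_z$. Thresholding it at $\ell b^2/2$ errs with probability at most $e^{-\ell^{1/3}/8}$. A majority vote over disjoint pairs of samples has error at most
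$$\big(2e^{-\ell_0^{1/3}/16}\big)^{\lfloor n/2\rfloor}.$$
Taking $\ell_0$ large proves the first claim.

For a subset $S$ of the cube, the Fourier expansion of its indicator gives
$$d_z(S)-p_1(S)=\sum_{\emptyset\ne J\subset[\ell]}\widehat{\mathbf 1_S}(J)\,b^{|J|}\prod_{j\in J}z_j .$$
For uniformly random $z$, this has mean square at most $b^2$. The training data and $g$ are independent of $z$, so $\mathbb E\|d_z^g-p_1^g\|_1\le kb$. The sum of the two error probabilities, averaged over $z$, is therefore at least $1-nkb/2$. Letting $\ell\to\infty$ proves the second claim. □

## IV. EXAMPLES

We first compute an exponent that lies strictly between zero and the value for known sources.

**Example 1 (Sources with long tails).** Let $\mathcal Y=\mathbb N$ and $M=2$. Fix an integer $h\ge2$ and $\alpha,\kappa>0$ with $e^{-\alpha}+\kappa<1$. Let $\mathcal L$ contain all pairs with $C(p_1,p_2)\ge\alpha$ in which each source puts mass at least $1-\kappa$ on some $h$ symbols. When $\bar n/n\to\infty$, the minimax exponent is
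$$C^*(\mathcal L)=-\log(e^{-\alpha}+\kappa).$$

*Proof.* Take $N$ training samples per source. Give each observed symbol its own cell, and put all other symbols in one cell. For each source, the expected unobserved mass among its $h$ main symbols is at most $h/N$. With probability at least $1/2$, the last cell thus has mass at most $\kappa+4h/N$ under both sources. In that case $e^{-C_g}\le e^{-\alpha}+\kappa+4h/N$. Letting $N\to\infty$ gives the lower bound.

For the upper bound, choose $p'_1,p'_2$ on two symbols with $(1-\kappa)e^{-C(p'_1,p'_2)}=e^{-\alpha}$. Take $\ell$ disjoint pairs of other symbols, and select one symbol from each pair at random. Let $w_1$ be uniform on the selected symbols and $w_2$ uniform on their partners. Then $p_i=(1-\kappa)p'_i+\kappa w_i$ defines a library in $\mathcal L$.

A learner with $N$ samples per source and $k$ levels sees at most $2N$ of the pairs. The other selections remain independent and uniform. Hence
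$$\mathbb E\|w_1^g-w_2^g\|_1\le k(2N+\sqrt\ell)/\ell\to0\quad\text{as }\ell\to\infty .$$
If $w_2^g$ were replaced by $w_1^g$, concavity of $(x,y)\mapsto x^\lambda y^{1-\lambda}$ would give $e^{-C_g}\ge e^{-\alpha}+\kappa$. By Lemma 1, for each $\varepsilon>0$ we have $C_g\le-\log(e^{-\alpha}+\kappa)+\varepsilon$ with probability tending to one. Some fixed selection therefore defeats the learner in (1). □

We next show that the extra training in Theorem 1 has the optimal order.

**Example 2 (Linear extra training is necessary).** Let $F$ be a finite field, $\mathcal Y=F^2$ and $n\ge4$. Let $p_1$ be uniform on $F^2$, and let $p_2$ be uniform on the graph of an unknown polynomial $f$ of degree at most $n-2$. Consider the test that outputs $2$ exactly when all testing samples lie on such a graph. It uses no training data and has error at most $n^2/|F|$.

Now draw $f$ uniformly, and consider any quantized test with $k$ levels and at most $n-3$ training samples per source. Given the training data, the values of $f$ at unobserved arguments are uniform and pairwise independent. Thus
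$$\mathbb E\|p_1^g-p_2^g\|_1\le k\big(n/|F|+|F|^{-1/2}\big).$$
As $|F|\to\infty$, the worst-case error of the quantized test is at least $1/2-o(1)$. So $Kn$ cannot be replaced by $n-3$ in Theorem 1, even if $k$ may depend on $n$.

## V. CONCLUSION

For a fixed number of memoryless sources, every association test is matched by a smoothed GL test on a learned alphabet of bounded size. The match holds within any tolerance, for exponents up to any fixed bound, and costs linear extra training. Consequently, when $\bar n/n\to\infty$, the minimax exponent of every class is its learnable Chernoff information. The existence problem admits no such reduction.

Our constants are large, and we have not optimized their dependence on $\varepsilon$. It also remains open whether linear extra training and polynomially many calls to the original test can be achieved together.

## APPENDIX A
## PROOF OF LEMMA 1

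For $0<\lambda<1$, subadditivity of $x\mapsto x^\lambda$ and $x\mapsto x^{1-\lambda}$ gives, entrywise,
$$u'^\lambda v'^{1-\lambda}\le u^\lambda v^{1-\lambda}+u^\lambda|v-v'|^{1-\lambda}+|u-u'|^\lambda v'^{1-\lambda}.$$
Summing and applying Hölder's inequality, we get
$$\sum u'^\lambda v'^{1-\lambda}\le\sum u^\lambda v^{1-\lambda}+\|v-v'\|_1^{1-\lambda}+\|u-u'\|_1^\lambda .\tag{12}$$

Put $c=\min\{C(u,v),A\}$ and $\theta=\varepsilon/(4A)$. The function $\chi(\lambda)=-\log\sum u^\lambda v^{1-\lambda}$ is nonnegative and concave, or identically infinite. Hence
$$\chi\big((1-2\theta)\lambda+\theta\big)\ge(1-2\theta)\chi(\lambda).$$
It follows that some $\lambda\in[\theta,1-\theta]$ has $\chi(\lambda)\ge c-\varepsilon/2$. At this $\lambda$, the right side of (12) is at most
$$e^{-c+\varepsilon/2}+2\delta^\theta\le e^{-c}\big(e^{\varepsilon/2}+\varepsilon/2\big)\le e^{-c+\varepsilon}.\qquad\square$$

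## APPENDIX B
## PROOF OF LEMMA 2

By Hoeffding's inequality, all $LMk$ cell frequencies are within $\tau/k$ of their means, except with probability $2LMke^{-2An}\le e^{-An}$. On this event, for each $g\in\mathcal G$,
$$\tilde u_i\ge\frac{p_i^g}{1+\tau},\qquad\text{and hence}\qquad\|\tilde u_i-p_i^g\|_1\le2\tau=\delta .$$
By Lemma 1, the selected quantizer has
$$\min_{i\ne j}C(\tilde u_i,\tilde u_j)\ge\min\big\{A,\max_{g\in\mathcal G}C_g(\boldsymbol p)\big\}-\varepsilon .$$

An error under $H_i$ requires $\prod_s\tilde u_j(g(y_s))\ge\prod_s\tilde u_i(g(y_s))$ for some $j\ne i$. For each such $j$ and each $0<\lambda<1$, Markov's inequality bounds the probability of this event by
$$\Big(\sum_ap_i^g(a)\Big(\frac{\tilde u_j(a)}{\tilde u_i(a)}\Big)^{1-\lambda}\Big)^n\le(1+\tau)^n\Big(\sum_a\tilde u_i(a)^\lambda\tilde u_j(a)^{1-\lambda}\Big)^n .$$
Optimize over $\lambda$, sum over $j$, and use $1+\tau\le e^\varepsilon$. □

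## APPENDIX C
## PROOF OF LEMMA 3

Let $x=p(\varphi\mid a)$ and $y=q(\varphi\mid a)$. We have
$$\sqrt{xy}+\sqrt{(1-x)(1-y)}\le\sqrt{1-(x-y)^2}\le1-\gamma^2/2 .$$
The split therefore lowers $\Phi$ by at least $\zeta\gamma^2/(2k)\ge10/k^2$.

Write the masses of each of the $k+1$ cells under $p$ and $q$ as $w\cos^2\vartheta$ and $w\sin^2\vartheta$, with $\vartheta\in[0,\pi/2]$. The weights $w$ sum to $2$, and the cell contributes $w\sin\vartheta\cos\vartheta$ to $\Phi$. Order the cells by angle. Over the $k$ adjacent pairs, the combined weights sum to at most $4$, and the angle gaps sum to at most $\pi/2$. By the Cauchy–Schwarz inequality, some adjacent pair has
$$(w+w')|\vartheta-\vartheta'|\le2\pi/k^2 .$$

Merging this pair gives a cell of weight $w+w'$ whose angle lies between $\vartheta$ and $\vartheta'$. Since $\sin\vartheta\cos\vartheta$ is $1$-Lipschitz, $\Phi$ rises by at most $2\pi/k^2$. The net decrease is at least $(10-2\pi)/k^2>3/k^2$. □

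## APPENDIX D
## PROOF OF COROLLARY 2

Write $C=C(p_1,p_2)\le B$. For a quantizer $g$, let $\rho_g=\mathbb E_{p_2}[\rho\mid g]$, and let $\|\cdot\|$ be the norm of $L^2(p_2)$. We first show that
$$\tfrac18e^{-3B}\|\rho-\rho_g\|^2\le C-C_g\le\tfrac18e^{3B}\|\rho-\rho_g\|^2.\tag{13}$$

Put $f(\lambda)=\int\rho^\lambda dp_2$ and $f_g(\lambda)=\int\rho_g^\lambda dp_2$. Expand $\rho^\lambda$ about $\rho_g$. The linear term integrates to zero, so
$$\tfrac12\lambda(1-\lambda)e^{-2B}\|\rho-\rho_g\|^2\le f_g(\lambda)-f(\lambda)\le\tfrac18e^{2B}\|\rho-\rho_g\|^2.\tag{14}$$
The upper bound in (13) follows from (14) and $C-C_g\le e^{B}(e^{-C_g}-e^{-C})$.

For the lower bound, let $\lambda$ minimize $f_g$, taking $\lambda=1/2$ if $f_g$ is constant. We have $f_g(0)=f_g(1)=1$, and $f_g''$ varies by a factor of at most $e^B$ on $[0,1]$. Taylor expansion from $\lambda$ to both endpoints gives $\lambda/(1-\lambda)\in[e^{-B/2},e^{B/2}]$. Hence $\lambda(1-\lambda)\ge e^{-B/2}/4$. Combine this with (14) and
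$$C-C_g\ge e^{-C_g}-e^{-C}\ge f_g(\lambda)-f(\lambda)$$
to complete the proof of (13).

Suppose that (b) holds. Taking the common refinement of independent runs of its learner makes the success probability arbitrarily close to one. By (13), $\|\rho-\rho_g\|$ can thus be made arbitrarily small with high probability, uniformly over $\mathcal L$. Estimate $\rho_g=p_1^g/p_2^g$ by ratios of fresh cell frequencies, clipped to $[e^{-B},e^B]$. Cells of $p_2$-mass below $t$ contribute at most $kte^{2B}$ to the squared error. On the other cells the estimates converge uniformly by Hoeffding's inequality. Choosing $t$ small and then the sample size large gives the required $\hat\rho$.

Conversely, given $\hat\rho$, clip it to $[e^{-B},e^B]$ and round it to a grid of mesh $\sqrt\varepsilon$. This defines a learner. Since $\rho_g$ is the best approximation of $\rho$ by a function of $g$, we have $\|\rho-\rho_g\|\le2\sqrt\varepsilon$ with probability at least $1-\varepsilon$. Now (13) gives (b). □
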